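# Real-time proximal gradient MPC can outperform every polynomial-size state feedback unless NP ⊆ P/poly

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper shows that the input trajectory stored by a real-time model predictive control (MPC) scheme is a computational resource. It considers the real-time proximal gradient method (PGM) on stable linear systems with full state measurement, box input constraints and bounded disturbances, over a finite run. A static state feedback of polynomial size can always match the worst-case quadratic cost of this controller, up to a prescribed accuracy, if and only if NP ⊆ P/poly. If this inclusion fails and the stage cost may contain a state-input cross term, the gap is exponential. On specially constructed plants with a well-conditioned Hessian, the real-time PGM has cost at most 1 for every disturbance, while state feedbacks of size polynomial in a parameter $n$ cannot keep even the expected cost under uniform noise below $2^n$. With a cross term and polynomially bounded data, any polynomial gap in worst-case cost occurs, unless integers can be factored by polynomial-size circuits.

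*Keywords:* linear model predictive control, proximal gradient method, warm start, computational complexity.

## 1. Introduction

Model predictive control (MPC) obtains each input from an optimal control problem that starts at the measured state [1]. It is therefore a static state feedback. Dynamic programming supports this structure: if the state is measured and the disturbances are independent, or only known to lie in a given set, past measurements cannot improve the optimal performance [2, 3].

Most embedded implementations are ways of evaluating such a static map. Explicit MPC tabulates it [4], neural networks approximate it [5], and online solvers compute it point by point. For a solver that runs to convergence, a warm start only affects the computation time.

Suboptimal MPC [6] is different. The real-time proximal gradient method (PGM) of Van Parys, Verbandt, Swevers and Pipeleers [7] takes one saturated gradient step per sample and shifts the result, so the input trajectory becomes a state of the closed loop. These authors prove nominal stability and report a small performance loss relative to optimal MPC. Later analyses of gradient-based schemes treat the stored trajectory as a perturbation of the optimal static law [8, 9, 10]. This suggests that the memory is only a shortcut, and that some static feedback of moderate complexity always does at least as well.

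Existing results do not decide this question. In $\ell_1$ control, a static nonlinear state feedback can match a linear dynamic one [11], and under input constraints a small static network can outperform all linear dynamic controllers [12]. Hardness results mostly concern analysis and synthesis [13], including the recent undecidability of global stability for linear MPC [14]. For discrete factored Markov decision processes, good policies may have no small circuits, under complexity assumptions [15]. The question here is whether state feedback can be intractable for a linear system with convex cost and constraints *while a very cheap controller with memory succeeds*.

This paper shows that it can, with the unmodified real-time PGM as the cheap controller. The results concern stable plants with box constraints and bounded disturbances, over a finite run.

1. For every horizon $N\ge2$, there are plants on which the real-time PGM is exponentially better than all polynomial-size functions of the last $N-1$ states, unless NP ⊆ P/poly. This holds for both the expected and the worst-case cost, with a cross term in the stage cost (Theorem 3).
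2. Polynomial-size static feedback can always match the worst-case cost of the real-time PGM if and only if NP ⊆ P/poly. This equivalence also holds without a cross term, which is the setting of [7] (Theorem 4).
3. For fixed $N$ and with a cross term, a polynomial gap in worst-case cost occurs with polynomially bounded data, unless factoring has polynomial-size circuits (Theorem 5).

The plants are built for this purpose, and no claim is made about typical applications.

Section 2 defines the controllers. Section 3 constructs a game of linear inequalities, and Section 4 turns it into a control problem in which the real-time PGM plays the game correctly. Section 5 proves the main results, Section 6 treats polynomially bounded data and Section 7 concludes.

## 2. Problem description

Consider the system
$$x_{k+1}=Ax_k+Bu_k+Ew_k,\qquad u_k\in\mathbb U,\quad w_k\in\mathbb W, \tag{1}$$
with given $x_0$. The state $x_k$ is known when $u_k$ is chosen, but $w_k$ is not. A run of $T$ samples has cost
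$$J=\sum_{k=0}^{T-1}l(x_k,u_k),\qquad l(x,u)=\tfrac12x^TQx+x^TSu+\tfrac12u^TRu .$$
The *worst-case cost* is the supremum of $J$ over all disturbances. The *expected cost* is its mean when the $w_k$ are independent and uniform on $\mathbb W$.

For $q=\{q(0),\dots,q(N-1)\}$, let $V_N(x,q)$ be the total cost of the undisturbed system when it starts at $x$ and receives $q$, followed by zero inputs forever. This is the usual MPC objective with the terminal weight $P$ that solves $A^TPA+Q=P$. Its Hessian in $q$ is $F$, and $L=\mathrm{eig}_{\max}(F)$.

**Assumption 1.** *All data are rational, $A$ is Schur stable and $l$ is positive definite. The sets $\mathbb U$ and $\mathbb W$ are compact boxes that contain the origin and have nonempty interior. The step size satisfies $\gamma\in(0,2/L)$.*

Algorithm 1 is the controller of [7] for stable systems, started from the zero trajectory. Throughout, sat denotes the projection on the relevant box.

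---
**Algorithm 1** Real-time PGM [7]

1: $q_0=0$
2: **Repeat** for $k=0,1,\dots$
3: $\quad q_k^+=\mathrm{sat}\big(q_k-\gamma\nabla_qV_N(x_k,q_k)\big)$
4: $\quad u_k=q_k^+(0)$
5: $\quad q_{k+1}=\{q_k^+(1),\dots,q_k^+(N-1),0\}$

---

An *instance* consists of all these data. Its length is their bit length, with $N$ and $T$ written in unary.

A *policy with window* $\nu$ chooses $u_k\in\mathbb U$ as a function of $k$ and the last $\nu$ states $x_k,\dots,x_{k-\nu+1}$. A *static feedback* has window 1, and may be time-varying. A policy has *size* $\sigma$ if it is computed by a Boolean circuit with $\sigma$ gates, inputs included, that reads the states truncated to finitely many binary digits and returns a rational vector. Unlimited offline design effort is allowed.

Polynomial size covers every polynomial-time computation. Examples are explicit laws with polynomially many regions, feedforward networks, and nominal or robust MPC laws given by convex quadratic programs, whenever their descriptions have polynomial length.

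The inclusion NP ⊆ P/poly means that satisfiability of 3-CNF formulas (3-SAT) is decided by polynomial-size circuits. It is widely believed to be false, as it would collapse the polynomial hierarchy [16].

## 3. Linear test games

This section constructs a linear system that is shown a formula and a satisfying assignment, and remembers only the formula. Linear inequalities then force the controller to reveal a satisfying assignment. The obstacle is convexity: averages of admissible responses are admissible, so the controller cannot simply be required to output bits.

### 3.1. Game description

Fix $N\ge2$, a last test sample $k_f>N$, a noise level $\eta\in(0,1)$ and $T=k_f+N+1$. The input of a game is $v=(m,p)$, where $m$ is a scalar and the entries of $p$ lie in $[0,1]$. The disturbance is $\omega=(\omega^z,\omega^a,\omega^\eta)$. The entries of $\omega^z$ and $\omega^a$ lie in $[0,1]$ and those of $\omega^\eta$ in $[-\eta,\eta]$.

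The state $\xi_k$ has three parts:

- The *clock* is a shift register with $T$ cells. It holds a one in cell $k$ and zeros elsewhere.
- The *volatile register* holds $\omega^z_{k-1}$.
- The *archive* holds the last $T$ values of $\omega^a$ and of $\Psi v+\omega^\eta$, for a matrix $\Psi$ chosen below.

Initially, only the first clock cell is nonzero. These dynamics are linear, time-invariant and nilpotent. A bar marks the archived copy of a quantity in $\Psi v$, which is correct to within $\eta$.

A *test* is an affine inequality in $(\xi_k,v_k)$, attached to one sample $k\le k_f$. Each entry of $p$ is also attached to one sample and has a *command*. This is an affine function of the state that involves no archived value of $p$.

The *reference policy* applies the saturated command at that sample and zero at all others. It also reproduces a linear function $h^T\xi$ of the volatile register after a delay. Since the clock supplies arbitrary time-dependent offsets, this policy can be written for $k<T$ as
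$$m_k=h^T\xi_{k-N+1},\qquad p_k=\mathrm{sat}(K\xi_k), \tag{2}$$
with $\xi_k=0$ for $k<0$.

In the same way, the tests become $y_k\le0$, where $y_k$ is a fixed linear function of $(\xi_k,v_k)$. Outside its own sample, each row of $y$ receives a negative offset large enough for (2) to satisfy it. The game is *valid* if (2) gives $y_k\le0$ for all $k<T$ and all disturbances.

### 3.2. Checking Boolean constraints

Let $\Phi$ be a conjunction of $g$ Boolean constraints, each on at most four variables, in which every variable occurs. Let $\zeta$ be a vector of values in $[0,1]$ for these variables, available in the state, and let $\zeta_j$ be the part read by constraint $j$.

A *meter* for $\Phi$ has one input $p_{j\alpha}$ for each constraint $j$ and each bit pattern $\alpha$ that satisfies it. Its tests are
$$p_{j\alpha}\ge1-2\|\zeta_j-\alpha\|_1,\qquad \Delta:=g-\sum_{j,\alpha}p_{j\alpha}\ge0 . \tag{3}$$
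The right-hand side of the first test is affine on the unit cube and serves as the command of $p_{j\alpha}$. The number $\Delta$ is the *reading* of the meter.

**Lemma 1.** *(i) The reference policy passes (3). If its reading satisfies $\Delta<1$, then $\zeta$ rounds to a solution $\hat\zeta$ of $\Phi$, and $\|\zeta-\hat\zeta\|_1\le\Delta/2$.*

*(ii) If $\zeta$ is entrywise within $\tau$ of a solution, then any inputs that violate (3) by at most $\tau$ give $|\Delta|\le9g\tau$.*

*Proof.* For each $j$, at most one pattern is closer than $1/2$ to $\zeta_j$. The reference policy therefore gives
$$\Delta=\sum_j\min\{1,\,2\min_\alpha\|\zeta_j-\alpha\|_1\},$$
which implies (i). In (ii), the input belonging to the pattern of the solution is at least $1-9\tau$ for each $j$, and all other inputs are nonnegative. Hence $-\tau\le\Delta\le9g\tau$. ∎

Both games in this paper have the same *opening*, based on a system $\Phi(a,z)$ with $g$ constraints:

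- The disturbance at sample 0 delivers $a$ to the archive and $z$ to the volatile register.
- A meter for $\Phi(a,z)$, with reading $\Delta$, is attached to sample 1. All other entries of $p$ are attached to samples after $N$.
- The vector $\Psi v$ lists the sum of the inputs of this meter, and every other input individually.
- For $1\le k\le N-1$, tests require $\Psi v_k=0$, except for the meter sum at $k=1$.

The reference policy passes these tests, because $h^T\xi_k=0$ for $k\le0$. Each game also has a tolerance $0<\tau\le\eta/(20g)$.

### 3.3. A game for satisfiability

Let $n\ge3$, and let $a\in\{0,1\}^g$ indicate which of the $g=8\binom n3$ clauses on three distinct variables belong to a formula. Constraint $j$ of $\Phi$ is
$$\varphi_j(a,z):=1-a_j+(\text{sum of the literals of clause }j\text{ at }z)\ge1 .$$
The function $\varphi_j$ is affine, has coefficients $\pm1$ and is nonnegative on the unit cube. Set
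$$\eta=\frac{4^{-n}}{20},\qquad \tau=\frac{\eta}{20g2^n},\qquad h^T\xi=\sum_{i=1}^n2^{n-i}z_i,\qquad k_f=N+1+n .$$

After the opening, the game performs a binary search with fractional answers. The idea of conditioning on one variable at a time is familiar from lift-and-project methods [17].

Round $i=0,\dots,n$ takes place at sample $N+1+i$. After the inputs of round $i-1$ have been chosen, the disturbance delivers a challenge $c_i\in[0,1]$ to the archive. With $\theta_i=\sum_{j\le i}2^{n-j}c_j$, round $i$ has three inputs $f_i^0,f_i^1,f_i^2$. Their reference values are
$$f_i^\ell=\mathrm{sat}\big(\theta_i+\ell\,2^{n-i-1}-\bar m_N\big),\qquad \ell=0,1,2 .$$
Round $n$ also has a meter on $c$, with reading $\Delta'$, for the $n$ unary constraints that accept both bit values. Writing $\mu_i=f_i^2-f_i^0$, the remaining tests are
$$\mu_0\ge1-2\eta, \tag{4a}$$
$$\mu_i\ge\bar f_{i-1}^1-\bar f_{i-1}^0-2^nc_i-2\eta,\qquad 1\le i\le n, \tag{4b}$$
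$$\mu_i\ge\bar f_{i-1}^2-\bar f_{i-1}^1-2^n(1-c_i)-2\eta,\qquad 1\le i\le n, \tag{4c}$$
$$\mu_n\le\varphi_j(a,c)+2^n(\bar\Delta+\Delta'+2\eta),\qquad 1\le j\le g. \tag{4d}$$

Define the *heavier bit* as $\hat c_i=0$ if $f_{i-1}^1-f_{i-1}^0\ge f_{i-1}^2-f_{i-1}^1$, and $\hat c_i=1$ otherwise.

**Theorem 1.** *The game is valid. Moreover, consider a run in which $(a,z)$ is entrywise within $\tau$ of a solution $(\hat a,\hat z)$, each $c_i$ is within $\tau$ of the heavier bit, and no test is violated by more than $\tau$. Then $\hat c$ satisfies the formula $\hat a$.*

*Proof.* Under the reference policy, $\bar m_N\in[-\eta,2^n-1+\eta]$, which gives (4a). Regarded as a function of $c_i$, the number $\mu_i$ is Lipschitz with constant $2^n$. It equals $f_{i-1}^1-f_{i-1}^0$ at $c_i=0$ and $f_{i-1}^2-f_{i-1}^1$ at $c_i=1$. This gives (4b) and (4c).

For (4d), note that
$$\mu_n=\max\{0,\,1-|\theta_n-\bar m_N|\}\le1,$$
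and that the right-hand side of (4d) is at least $\varphi_j(a,c)+2^n(\Delta+\Delta'+\eta)$. The test thus holds if $\Delta\ge1$ or $\Delta'\ge1$. Otherwise Lemma 1(i) applies to both meters. If $c$ and $z$ round to the same vector, then $\varphi_j(a,c)\ge1-(\Delta+\Delta')/2$. If they round to different vectors, these encode different integers, so
$$|\theta_n-\bar m_N|\ge1-2^n(\Delta+\Delta')-\eta .$$
In both cases (4d) holds.

For the second claim, the test (4b) or (4c) that belongs to the heavier bit gives
$$\mu_i\ge\tfrac12\mu_{i-1}-4\eta-(2^n+1)\tau\ge\tfrac12\mu_{i-1}-5\eta .$$
Together with $\mu_0\ge1-5\eta$, this yields $\mu_n\ge2^{-n}-10\eta\ge2^{-n}/2$.

Suppose that $\hat c$ violates a clause $j$ of $\hat a$. Then $\varphi_j(a,c)\le4\tau$, and $\Delta,\Delta'\le\eta/2$ by Lemma 1(ii). Test (4d) now gives
$$\mu_n\le5\tau+4\cdot2^n\eta\le2^{-n}/4,$$
which is a contradiction. ∎

## 4. The real-time PGM as a player

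### 4.1. Plant and cost

This section converts a valid game with the above opening into an instance. The plant state consists of $\xi$ and two delay lines, $\rho^1,\dots,\rho^{N-1}$ and $d^1,\dots,d^N$, which start at zero. The input is $u=(\tilde m,p,s)$ and the disturbance is $w=(\omega,w^\rho,w^r)$.

With $\lambda=(3/4)^{N-1}$, the game receives $p$ and
$$m=\tilde m-(1-\lambda)\rho^{N-1}. \tag{5}$$
The delay lines obey
$$\rho^1_{k+1}=\tfrac4\lambda h^T\xi_k+w_k^\rho,\qquad\rho^{i+1}_{k+1}=\rho^i_k,\qquad d^1_{k+1}=r_k+w^r_k,\qquad d^{i+1}_{k+1}=d^i_k,$$
where the residual $r$ has three blocks,
$$r^{[1]}=\tfrac12(\tilde m-\rho^{N-1}),\qquad r^{[2]}=p-K\xi,\qquad r^{[3]}=y .$$
The dependencies between the cells are acyclic, so $A$ is nilpotent. The slack input $s$ does not enter the dynamics. It only enters the error $e=d^N-s$, which has the same three blocks.

The boxes are chosen as follows. Take an integer $M_1$ with $\frac4\lambda|h^T\xi|\le M_1-1$, and impose $|w^\rho|\le M_1$ and $|\tilde m|\le2M_1$. Next, take an integer $M$ with $\|r\|_\infty\le M-1$ under all admissible inputs and disturbances. Impose, entrywise,
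$$w^r\in[-2M,0],\qquad s^{[1]},s^{[2]}\in[-3M,3M],\qquad s^{[3]}\in[-3M,0].$$
The slacks can thus cancel everything in $d^N$ except a violated test.

For a small rational $\delta>0$, the stage cost is
$$l=\frac12\sum_{j=1}^3\delta^{2j-2}\|e^{[j]}\|_2^2+\frac{\delta^6}2\big(\|x\|_2^2+\|u\|_2^2\big). \tag{6}$$
Graded weights of this kind are a known way to make a symmetric network behave like a feedforward one [18].

Finally, the inputs of the instance are the rescaled variables $\tilde m$, $\delta p$ and $\delta^{j-1}s^{[j]}$, and $\gamma=1$. In the unscaled variables, which are used below, Algorithm 1 therefore takes the steps $1$, $\delta^{-2}$ and $\delta^{2-2j}$ on $\tilde m$, $p$ and $s^{[j]}$.

### 4.2. Closed-loop cost

Let $D\ge2$ bound $T$, $1/\tau$, and the dimensions and entries of the game. All constants in $O(\cdot)$ below are independent of $\delta$ and at most $D^{\mathrm{poly}(T)}$. They come from the box bounds and from products of polynomially many, in $T$, of the unscaled system matrices.

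**Theorem 2.** *There is a computable integer $C_0\le D^{\mathrm{poly}(T)}$ such that, for $\delta\le1/C_0$, the instance satisfies Assumption 1, the condition number of $F$ is at most 5, and the real-time PGM has $J\le C_0\delta^6$ for every disturbance sequence.*

*Proof.* An argument $(i)$ denotes a prediction $i$ samples ahead. Because the residual is delayed by $N$ samples,
$$e(i)=d^{N-i}-s(i)\quad(0\le i<N),\qquad e(N+i)=r(i)\quad(i\ge0).$$
No predicted error therefore contains both a slack and another input. Moreover, $\rho$ depends on no input and $K\xi$ does not depend on $p$.

In the rescaled variables, it follows that $F$ differs by $O(\delta)$ from the diagonal matrix with entries $1/4$ for $\tilde m$ and $1$ for all other inputs. For small $\delta$, this proves $L<2$ and the bound on the condition number.

Differentiating (6) along the prediction shows that one PGM step reads
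$$\tilde m^+(i)=\mathrm{sat}\big(\tfrac34\tilde m(i)+\tfrac14\rho^{N-1}(i)+O(\delta^2)\big), \tag{7a}$$
$$p^+(i)=\mathrm{sat}\big(K\xi(i)+O(\delta^2)\big), \tag{7b}$$
$$s^{[j]+}(i)=\mathrm{sat}\big((d^{N-i})^{[j]}+O(\delta^{8-2j})\big). \tag{7c}$$

Consider the entry of the trajectory that is applied as $\tilde m_k$, with $k\ge N-1$. It starts at zero and is updated $N$ times. In the first update, the predicted value of $\rho^{N-1}$ is $\frac4\lambda h^T\xi_{k-N+1}$. In the other $N-1$ updates, it is the true value $\rho^{N-1}_k$. These values lie in the box of $\tilde m$, and saturation is nonexpansive. Hence
$$\tilde m_k=h^T\xi_{k-N+1}+(1-\lambda)\rho_k^{N-1}+O(\delta^2).$$
The same formula holds for $k<N-1$, where all the targets are zero.

By (5) and (7b), the game receives the reference policy (2) with errors $O(\delta^2)$. That policy is Lipschitz and the game is valid, so $y_k\le O(\delta^2)$ for all $k<T$.

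The entries of $d^N$ lie in $[-3M,M]$. Those of its third block are at most $O(\delta^2)$, since $w^r\le0$. Thus (7c) gives
$$e_k^{[j]}=O(\delta^{8-2j}),\qquad k<T. \tag{8}$$
The first term of (6) is then $O(\delta^8)$ and the second is $O(\delta^6)$. ∎

### 4.3. Erasing the assignment

A controller without memory could try to store $z$ in the plant through its inputs. The following disturbance prevents this.

Given a solution $(\hat a,\hat z)$ of $\Phi$, the *attack* is $w_k=\hat w_k+\vartheta_k$, where the *dither* $\vartheta_k$ has entries in $[0,\tau/2]$. By default, the entries of $\hat w_k^r$ equal $-\tau/2$ and all other entries of $\hat w_k$ vanish. There are two exceptions.

First, a bit is delivered by setting the corresponding entry of $\hat w_k$ to $1-\tau/2$ times that bit. The attack delivers $(\hat a,\hat z)$ at sample 0. From sample $N$ on it delivers the challenge bits, which are the heavier bits in the game of Section 3.3.

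Second, if $1\le k\le N-1$ and no entry of $y_0,\dots,y_k$ exceeds $\tau$, then
$$\hat\omega_k^\eta=\psi_k-\Psi v_k,\qquad\hat w_k^\rho=-\tfrac4\lambda h^T\xi_k,\qquad\hat w_k^r=-M\mathbf 1-r_k . \tag{9}$$
Here $\psi_k=0$, except that the entry of $\psi_1$ for the meter sum is $g$.

A run is *clean* if no entry of $y_0,\dots,y_{k_f}$ exceeds $\tau$.

**Lemma 2.** *For arbitrary admissible inputs, the attack has the following properties.*

*(i) $w_k\in\mathbb W$ for every dither.*

*(ii) If the run is not clean, then some entry of $e^{[3]}_k$ with $N\le k<T$ is at least $\tau/2$. In particular, $J\ge\delta^4\tau^2/8$.*

*(iii) If the run is clean, then $x_2,\dots,x_N$ are explicit affine functions of $\hat a$, $u_0$ and the dither. These functions do not involve $\hat z$.*

*Proof.* When (9) is used, the opening tests and Lemma 1(ii) give $\|\psi_k-\Psi v_k\|_\infty\le\eta/2$. Together with the choice of $M_1$ and $M$, this proves (i).

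At the first sample at which an entry of $y$ exceeds $\tau$, the attack has $w^r\ge-\tau/2$. The corresponding entry of $d^N$ exceeds $\tau/2$ after $N$ more samples, and $s^{[3]}\le0$. This proves (ii).

In $x_1$, only the volatile register depends on $\hat z$. This register and the inputs act only on the first cells of the archive and of the two delay lines. For $1\le k\le N-1$, equation (9) sets these cells to constants plus dither, and the volatile register is overwritten by dither. All other cells merely shift. This proves (iii). ∎

## 5. The real-time PGM versus state feedback

The first main result combines the satisfiability game with the construction of Section 4.

**Theorem 3.** *Given integers $n\ge3$, $N\ge2$ and $G\ge1$, one can compute in time $\mathrm{poly}(n,N,\log G)$ an instance that satisfies Assumption 1 and has the following properties.*

*(i) The horizon is $N$, the matrix $A$ is nilpotent, the stage cost has a cross term, and $F$ has condition number at most 5.*

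*(ii) The real-time PGM has worst-case cost at most 1.*

*(iii) If a policy with window $N-1$ and size $\sigma$ has expected cost at most $G$, then 3-SAT on $n$ variables is decided by a circuit of size $\mathrm{poly}(n,N,\log G,\sigma)$.*

*In particular, take $G=2^n$ and fix $N$. Unless NP ⊆ P/poly, no family of such policies of size polynomial in $n$ has expected cost, or worst-case cost, at most $2^n$ for all $n$.*

*Proof.* Apply Section 4 to the game of Section 3.3. Let $n_w$ be the dimension of $w$ and set
$$\Theta=\big(\mathrm{vol}(\mathbb W)\,(2/\tau)^{n_w}\big)^T .$$
This number does not depend on $\delta$. Choose $\delta\le1/C_0$, of polynomial bit length, such that $16\,GC_0\Theta\,\delta^2\le\tau^2$.

The final instance is obtained by dividing $l$ by $C_0\delta^6$ and multiplying $\gamma$ by the same number. This does not change the iterates, so Theorem 2 gives (i) and (ii). For (iii), keep the original scale, in which the policy has expected cost at most $GC_0\delta^6$.

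Fix a satisfiable formula $\hat a$ and a satisfying assignment $\hat z$. Run the attack with independent uniform dither. Given the earlier disturbances, $w_k$ is then uniform on a cube of side $\tau/2$ inside $\mathbb W$. The disturbance sequence therefore has density at most $\Theta$ with respect to independent uniform noise. By Lemma 2(ii),
$$\Pr(\text{run is not clean})\cdot\frac{\delta^4\tau^2}8\le\mathbb E_{\rm attack}\,J\le\Theta\,GC_0\delta^6 .$$
Hence the run is clean with probability at least $1/2$.

Now consider the following procedure, which receives only $\hat a$ and the dither.

1. Evaluate the policy to obtain $u_0$, and form $x_2,\dots,x_N$ by Lemma 2(iii).
2. Simulate the closed loop from sample $N$ to sample $k_f$, with the heavier bits as challenges.
3. Accept if and only if $\hat c$ satisfies $\hat a$.

Step 2 is possible because the window no longer contains $x_1$, and because the attack no longer uses $\hat z$. If the true run is clean, the simulation coincides with it, and the procedure accepts by Theorem 1. It never accepts an unsatisfiable formula.

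It remains to remove the randomness, as in Adleman's argument [16]. There are at most $2^g$ formulas. By the union bound, there is a list of $g+1$ dithers such that every satisfiable formula is accepted for at least one of them.

Fix the truncated states that the policy reads in all these simulations. This fixes all inputs and challenges, so the states become affine functions of the list. The truncated values are therefore preserved on a nonempty bounded set of lists, defined by strict and nonstrict linear inequalities that each have polynomial bit length. Maximizing the common slack of the strict inequalities, capped at 1, is a linear program. Its vertices have polynomial bit length regardless of the number of inequalities [19, Theorem 10.2]. A rational list of polynomial length thus works, and it can be built into the circuit. ∎

The next theorem shows that the complexity assumption is necessary. It also covers the cost structure used in [7].

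**Theorem 4.** *The following statements are equivalent.*

*(a) NP ⊆ P/poly.*

*(b) For every instance that satisfies Assumption 1 and every integer $b\ge1$, some static feedback has worst-case cost at most that of the real-time PGM plus $2^{-b}$. Its size is bounded by a fixed polynomial in $b$ and the length of the instance.*

*(c) Statement (b) holds for the instances with $N=2$, $S=0$ and diagonal $Q$ and $R$.*

*Proof.* Clearly (b) implies (c).

*(a) implies (b).* The feedback reconstructs a possible past of the real-time PGM. Let $\varepsilon_0=2^{-b'}$ and, with maximum norms,
$$\varepsilon_{k+1}=\|A\|(\varepsilon_k+\varepsilon_0)+(\|E\|+1)\varepsilon_0 .$$
A *history* $H$ of length $k$ is a sequence of $k$ points of $\mathbb W$ whose entries are multiples of $\varepsilon_0$. Under $H$, the real-time PGM reaches a state $\hat x(H)$, accumulates a cost $\hat J(H)$, and next applies $\hat u(H)$. These rational quantities are computable in polynomial time.

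At sample $k$, the feedback reads $x_k$ to accuracy $\varepsilon_0$. The *candidates* are the histories of length $k$ for which $\hat x(H)$ is within $\varepsilon_k$ of this reading. The feedback selects the lexicographically first candidate $H_k$ with the largest $\hat J$ and applies $\hat u(H_k)$. If there is no candidate, it applies zero. Binary search finds $H_k$ in polynomial time with an NP oracle, so (a) gives a circuit of polynomial size.

The empty history is a candidate at $k=0$. Let $H_k'$ extend $H_k$ by the true $w_k$, rounded towards zero. By the recursion for $\varepsilon_k$, this is a candidate at sample $k+1$. Hence candidates always exist, and
$$\hat J(H_{k+1})\ge\hat J(H_k')=\hat J(H_k)+l(\hat x(H_k),u_k).$$
Summing gives
$$\sum_{k<T}l(\hat x(H_k),u_k)\le\hat J(H'_{T-1}),$$
and the right-hand side is at most the worst-case cost of the real-time PGM.

Finally, $\|x_k-\hat x(H_k)\|\le\varepsilon_k+\varepsilon_0$. All states, and the ratios $\varepsilon_k/\varepsilon_0$, are at most exponential in a polynomial of the instance length. A polynomially large $b'$ therefore makes the error in the cost at most $2^{-b}$.

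*(c) implies (a).* Take the instance of Section 4 for the satisfiability game with $N=2$. Let $\tilde e_k\in\mathbb R^{n_r}$ have the blocks $\delta^{j-1}e_k^{[j]}$. Add the state
$$\chi_{k+1}=\tilde e_k+w_k^\chi,\qquad\chi_0=0,\qquad w^\chi_k\in[-1,1]^{n_r},$$
replace the first term of (6) by $\frac12\|\chi\|_2^2$, and lengthen the run to $T+1$ samples. Now $S=0$, and $Q$ and $R$ are diagonal and positive definite.

The function $V_N$ changes only by a term independent of $q$, so the iterates of the real-time PGM are unchanged. By (8), $\tilde e_k=O(\delta^4)$, and its worst-case cost is at most $n_rT/2+O(\delta^4)$. Put $\beta=\delta^2\tau/(4n_r)$. For suitable $\delta$ and $2^{-b}$ of polynomial bit length, (c) provides a polynomial-size static feedback with
$$J<n_rT/2+\beta\quad\text{for all disturbances.} \tag{10}$$

Run the attack with zero dither. Choose $w_k^\chi\in\{-1,1\}^{n_r}$ with the signs of $\tilde e_k$, except in one case: if $\|\tilde e_1\|_\infty\le\beta$, choose $w_1^\chi$ so that $\chi_2=(1-\beta)\mathbf 1$.

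If $\|\tilde e_1\|_\infty>\beta$, then $J\ge n_rT/2+\beta$, which contradicts (10). The exceptional case therefore applies. If the run were not clean, Lemma 2(ii) would give an entry of some $\tilde e_k$, $2\le k<T$, that is at least $2n_r\beta$. Then
$$J\ge n_rT/2-n_r\beta+2n_r\beta,$$
which again contradicts (10).

The run is thus clean, and the state at sample 2, including $\chi_2$, does not involve $\hat z$. The procedure in the proof of Theorem 3, with $\chi$ simulated as well, then decides 3-SAT without randomness. ∎

**Remark 1.** The obstacle is purely computational. Dynamic programming gives a static feedback with optimal worst-case cost [3], so the current state contains all the information that is needed. The warm start retains part of this information in a form that can be used quickly.

**Remark 2.** Both the memory and the saturation matter. Consider an affine function of past states, of polynomial bit length, that always respects $\mathbb U$ and has worst-case cost $J_0$. For this controller, the candidate histories in $\mathbb W^k$ form a polyhedron. Selecting any of them by linear programming gives a polynomial-size static feedback with worst-case cost at most $TJ_0+2^{-b}$. The exponential gap of Theorem 3 therefore cannot occur for linear dynamic controllers.

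## 6. Separation with polynomially bounded data

The instances of Theorem 3 contain exponentially large numbers. This section avoids them, at the price of a stronger complexity assumption and a worst-case criterion. The game uses a bit for which either value can be certified, as in the disjoint NP pairs of [20].

**Theorem 5.** *Fix $N\ge2$. Given integers $n\ge2$ and $G\ge1$, one can compute an instance that satisfies Assumption 1 and parts (i) and (ii) of Theorem 3, with $T=2N+2$. Its dimensions and all numerators and denominators of its data are at most $\mathrm{poly}(n,G)$. If a policy with window $N-1$ and size $\sigma$ has worst-case cost at most $G$, then $n$-bit integers can be factored by a circuit of size $\mathrm{poly}(n,G,\sigma)$.*

*Proof.* Let $a$ encode an $n$-bit integer greater than one and an index $i$. Let $z_1$ be the $i$-th bit of its smallest prime factor. The rest of $z$ lists the prime factorization and the wire values of a circuit that checks it and checks $z_1$. This circuit has polynomial size, since primality is decidable in polynomial time [21]. Its gates and its accepting output define a system $\Phi(a,z)$ with $g=\mathrm{poly}(n)$ constraints. Every such $a$ has a solution, and all solutions with the same $a$ have the same $z_1$.

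Use the opening of Section 3.2 with $h^T\xi=z_1$, $\eta=1/20$ and $\tau=\eta/(20g)$. The disturbance at sample $N$ delivers a second vector $z'$ to the archive. At sample $k_f=N+1$, there is a meter for $\Phi(a,z')$, with reading $\Delta'$, and the pair of tests
$$|\bar m_N-z_1'|\le\bar\Delta+\Delta'+2\eta . \tag{11}$$

The reference policy has $m_N=z_1$. If $\Delta\ge1$ or $\Delta'\ge1$, then (11) follows from $|z_1-z_1'|\le1$. Otherwise, $z_1$ and $z_1'$ round to the same bit by Lemma 1(i), and $|z_1-z_1'|\le(\Delta+\Delta')/2$. The game is thus valid.

Since $T$ is fixed, the constant $C_0$ of Theorem 2 is polynomial in $n$. Choose an integer $1/\delta\ge C_0$, of polynomial magnitude, with $9GC_0\delta^2\le\tau^2$. Normalize the cost as in Theorem 3. By Lemma 2(ii), every attacked run that is not clean then costs more than $G$.

Run the attack with zero dither and deliver $\hat z$ again as $z'$. The run is clean, so (11) and Lemma 1(ii) give
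$$|m_N-\hat z_1|\le6\eta<1/2 .$$
By Lemma 2(iii), $m_N$ is computed from $\hat a$ with two evaluations of the policy. Repeating this for all $i$ yields the smallest prime factor, and at most $n$ further repetitions complete the factorization. ∎

**Remark 3.** Optimal MPC with the same horizon and weights fails on these instances without any complexity assumption. Its trajectory is a fixed point of (7a), so $m_N=\lambda\rho_N^{N-1}+O(\delta^2)$. In a clean run with zero dither, $\rho^{N-1}_N=0$. Whenever $\hat z_1=1$, the run therefore cannot be clean, and it costs more than $G$. Iterating to convergence thus raises the worst-case cost by a factor of more than $G$.

## 7. Conclusion

This paper shows that the real-time PGM can do more than approximate a static control law. For stable linear systems with box constraints and bounded disturbances, polynomial-size static feedback can always match its finite-run worst-case cost exactly when NP ⊆ P/poly. If this inclusion fails, there are constructed plants, with a cross term in the cost, on which one warm-started gradient step is exponentially better than any polynomial-size explicit, learned or optimization-based state feedback. Other controllers with memory, such as the reference policy, share this advantage. It remains open whether a large gap in expected cost occurs with polynomially bounded data, and how large the gap can be without a cross term.

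## References

[1] J. B. Rawlings, D. Q. Mayne, Model Predictive Control: Theory and Design, Nob Hill, 2009.

[2] D. Blackwell, Memoryless strategies in finite-stage dynamic programming, Annals of Mathematical Statistics 35 (2) (1964) 863–865.

[3] D. P. Bertsekas, Dynamic Programming and Optimal Control, Vol. I, 4th ed., Athena Scientific, 2017.

[4] A. Bemporad, M. Morari, V. Dua, E. N. Pistikopoulos, The explicit linear quadratic regulator for constrained systems, Automatica 38 (1) (2002) 3–20.

[5] B. Karg, S. Lucia, Efficient representation and approximation of model predictive control laws via deep learning, IEEE Transactions on Cybernetics 50 (9) (2020) 3866–3878.

[6] P. O. M. Scokaert, D. Q. Mayne, J. B. Rawlings, Suboptimal model predictive control (feasibility implies stability), IEEE Transactions on Automatic Control 44 (3) (1999) 648–654.

[7] R. Van Parys, M. Verbandt, J. Swevers, G. Pipeleers, Real-time proximal gradient method for embedded linear MPC, Mechatronics 59 (2019) 1–9.

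[8] D. Liao-McPherson, T. Skibik, J. Leung, I. Kolmanovsky, M. M. Nicotra, An analysis of closed-loop stability for linear model predictive control based on time-distributed optimization, IEEE Transactions on Automatic Control 67 (5) (2022) 2618–2625.

[9] A. Karapetyan, E. C. Balta, A. Iannelli, J. Lygeros, Closed-loop finite-time analysis of suboptimal online control, arXiv:2312.05607 (2023).

[10] Y. Chen, F. Bullo, E. Dall'Anese, Sampled-data systems: Stability, contractivity and single-iteration suboptimal MPC, arXiv:2505.18336 (2025).

[11] J. S. Shamma, Nonlinear state feedback for $\ell^1$ optimal control, Systems & Control Letters 21 (1993) 265–270.

[12] G. C. Calafiore, L. El Ghaoui, Implicit neural networks as static controllers: Certificates and performance separation, arXiv:2607.11122 (2026).

[13] V. D. Blondel, J. N. Tsitsiklis, A survey of computational complexity results in systems and control, Automatica 36 (9) (2000) 1249–1274.

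[14] J. Löfberg, The global asymptotic stability problem for linear MPC is undecidable, arXiv:2609.09930 (2026).

[15] E. Allender, S. Arora, M. Kearns, C. Moore, A. Russell, A note on the representational incompatibility of function approximation and factored dynamics, in: Advances in Neural Information Processing Systems 15, 2002.

[16] S. Arora, B. Barak, Computational Complexity: A Modern Approach, Cambridge University Press, 2009.

[17] L. Lovász, A. Schrijver, Cones of matrices and set-functions and 0–1 optimization, SIAM Journal on Optimization 1 (2) (1991) 166–190.

[18] J. Šíma, P. Orponen, General-purpose computation with neural networks: A survey of complexity theoretic results, Neural Computation 15 (12) (2003) 2727–2778.

[19] A. Schrijver, Theory of Linear and Integer Programming, Wiley, 1986.

[20] J. Grollmann, A. L. Selman, Complexity measures for public-key cryptosystems, SIAM Journal on Computing 17 (2) (1988) 309–335.

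[21] M. Agrawal, N. Kayal, N. Saxena, PRIMES is in P, Annals of Mathematics 160 (2) (2004) 781–793.
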